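# Sparse-SignSGD with Majority Vote Attains the Efficiency of Full-Precision SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathsf S^3$GD-MV algorithm of Park and Lee, each of $M$ workers accumulates its stochastic gradients, sends the signs of the $K$ largest of $N$ entries, and erases those entries. The server then takes a majority vote. Magnitudes are discarded twice and never compensated, and we ask how much statistical information is lost. For independent symmetric noise of equal variances, we show that near a stationary point the algorithm has the same small-step limit as full-precision SGD with $\mathcal EM$ workers. For Gaussian noise,
$$1-(M+30)K/N-5(NK)^{-1/3}\le\mathcal E\le 1,$$
and $\mathcal E\to1$ if and only if $MK/N\to0$. One sign and its index per worker per round are thus asymptotically lossless, whereas sending all $N$ signs gives $\mathcal E\to4/\pi^2$ for large $M$. For Gaussian noise we also prove a non-convex convergence bound at batch size one that is governed by the same $\mathcal E$. At a fixed small learning rate, the fastest local contraction occurs at $K/N\sim M^{-1/2}$.

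## 1 Introduction

Distributed stochastic gradient descent (SGD) divides the gradient variance by the number of workers, but every worker must transmit a full gradient in every round. SignSGD with majority vote (signSGD-MV) [2] reduces each entry to one bit. This has a statistical price. For a weak signal in Gaussian noise, a sign retains a fraction $2/\pi$ of the information, and signSGD-MV takes a sign at both ends of the link.

Park and Lee [1] compress further. Their algorithm, $\mathsf S^3$GD-MV, lets a worker vote only on the $K$ largest entries of its accumulated gradient, and in their experiments it often beats signSGD-MV. Their analysis gives an upper bound using batches as large as the number of rounds, together with assumptions on the law of the workers' memory. It leaves open how close the algorithm comes to uncompressed training.

In this paper we ask how many full-precision workers the $M$ voters are worth. The answer is that in the sparse limit they are worth all $M$. Accumulation, top-$K$ selection and erasure together drive the selected magnitudes to a common value, so discarding them costs almost nothing. When $MK\ll N$, two votes rarely meet on a coordinate, so the server's sign costs almost nothing either.

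### 1.1 Related Works

**Sign quantization:** Small-batch guarantees for majority vote appear in [3], [4], and variance-reduced versions in [7]. Diffusion descriptions of sign methods are given in [5], [6]. These works do not treat top-$K$ selection from an accumulator.

**Error feedback:** Compressed SGD with error feedback matches the leading term of SGD's rate [8], [9], including for scaled top-$K$ signs [10], under weaker noise assumptions than ours. Those methods transmit a scale and carry the entire compression error forward, which is what their proofs use. $\mathsf S^3$GD-MV transmits no scale and compensates neither sign operation. To our knowledge, ours is the first proof that a majority-vote method of this kind attains the constant of full-precision SGD.

**One-bit estimation:** Kipnis and Duchi [11] prove that $2/\pi$ is the best efficiency for a Gaussian mean when each sample is encoded separately in one bit, even adaptively. Fellouris [12], [13] attains full efficiency by accumulating observations up to a prescribed threshold. That is the closest earlier idea, and the principle that threshold crossings make one bit sufficient is not ours. Here no threshold is prescribed, the coordinates compete for transmission, the mean moves with the iterate, and the server keeps only a majority.

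**Particle systems and tools:** For $K=1$, a continuous-time analogue of the memory is model B of Vilk, Assaf and Meerson [15], who derive the fluctuations of its radius from a Langevin approximation. Tail functions are used in [16] to prove a related hydrodynamic limit. We need a finite-$N$ estimate valid for every $K$. Our order-statistic argument is of the kind used for cup games [17], and our averaging argument follows the standard approach to Markovian noise [18]. The Gaussian overshoot moments are classical [19], [20].

### 1.2 Contributions

- We find the exact small-step limit of the unmodified algorithm, with no assumption on its memory or selected supports (Theorem 1). For Gaussian noise we prove a non-convex rate at batch size one (Theorem 2).
- Our main result is that the efficiency relative to SGD tends to one as $MK/N\to0$ (Theorem 3). It rests on a concentration inequality for the discarded magnitudes (Lemma 4).
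- We show that the sparsity maximizing the gain of the vote is $(1+o(1))M^{-1/2}$ (Theorem 4).
- For unequal variances we recover SGD's bound up to an explicit factor (Theorem 5).

The optimization statements are asymptotic. The learning rate tends to zero with $N,K,M$ fixed, and we do not bound how small it must be. The efficiency bounds hold for all $N,K,M$.

## 2 $\mathsf S^3$GD-MV Algorithm

### 2.1 Preliminary

The workers minimize a differentiable $f:\mathbb R^N\to\mathbb R$. Let $\mathsf{TopK}(z)$ keep the $K$ entries of $z$ of largest magnitude, with ties broken by index, and set the others to zero. With $\mathrm{sgn}(0)=0$, put
$$\mathsf{TopKSign}(z)=\mathrm{sgn}(\mathsf{TopK}(z)),\qquad \mathsf R(z)=z-\mathsf{TopK}(z),\qquad \gamma=K/N.$$

### 2.2 Algorithm

We use error weight $\eta=1$, the default in the experiments of [1]. Let $\bar g^t=\nabla f(x^t)$. Worker $m$ has memory $e_m^t$, with $e_m^0=0$, and draws a stochastic gradient $\tilde g_m^t$. A round with learning rate $\delta$ is
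$$g_m^t=e_m^t+\tilde g_m^t,\qquad e_m^{t+1}=\mathsf R(g_m^t),$$
$$v^t=\mathrm{sgn}\Big(\sum_{m=1}^M\mathsf{TopKSign}(g_m^t)\Big),\qquad x^{t+1}=x^t-\delta v^t .$$

### 2.3 Why Fewer Signs Can Carry More Information

Consider observations $\mathcal N(\mu,1)$ with $\mu$ near zero. Measure a vote by the squared slope of its mean in $\mu$, divided by its variance and by the expected number of observations used. The sample mean scores $1$.

**Example 1 (selection alone, or accumulation alone):** Send the sign of one observation if its magnitude exceeds $\rho$, which happens with probability $\gamma$. The score is $4\varphi(\rho)^2/\gamma$, where $\varphi$ is the normal density. Its maximum is about $0.81$ [14], and it vanishes as $\gamma\to0$. Alternatively, send the sign of a sum of a fixed number of observations. The score is then always $2/\pi$.

**Example 2 (both together):** Accumulate until the sum leaves $[-\rho,\rho]$, and let $H$ be its magnitude at that time. The slope is $\mathbb EH$ and the expected number of observations is $\mathbb EH^2$. The score $(\mathbb EH)^2/\mathbb EH^2$ tends to one as $\rho\to\infty$. We will show that top-$K$ selection produces such a threshold by itself.

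## 3 Convergence Rate Analysis

### 3.1 Assumptions

**Assumption 1 (Lower bound).** $f\ge f^\star$, and $\Delta=f(x^0)-f^\star>0$.

**Assumption 2 (Coordinate-wise smoothness).** For some positive $L=(L_1,\dots,L_N)$ and all $x,y$,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\sum_nL_n(y_n-x_n)^2 .$$

These are as in [1]. The second implies that $\nabla f$ is Lipschitz.

**Assumption 3 (Independent symmetric noise).** $\tilde g_m^t=\bar g^t+\xi_m^t$, where $\xi^t_{m,n}=\sigma_n\omega^t_{m,n}$ and $\sigma_n>0$. The $\omega^t_{m,n}$ are i.i.d. with an even, positive, $C^1$ density $p$ and variance one. Moreover $m_5=\mathbb E|\omega|^5<\infty$ and $J=\int p'^2/p<\infty$.

Assumption 3 replaces Assumptions 3 and 4 of [1]. It restricts the noise more, but says nothing about the state of the algorithm. *Equal variances* means $\sigma_n=\sigma$ for all $n$.

### 3.2 Convergence Rate of $\mathsf S^3$GD-MV

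We first freeze the true gradient at $\mu\in\mathbb R^N$. One worker's vector $g_m^t$ is then the Markov chain $X^{t+1}=\mathsf R(X^t)+\mu+\xi$, whose kernel we call $P_\mu$.

**Lemma 1.** *$P_\mu$ has a unique stationary law $\pi_\mu$, continuous in $\mu$ in total variation. Uniformly over $\mu$ in a bounded set and over initial states, there are $C<\infty$ and $\theta<1$ such that:*

1. *the fifth moments of $\pi_\mu$ are at most $C$;*
2. *the law of $X^t$ is within $C\theta^t$ of $\pi_\mu$ in total variation;*
3. *a given coordinate goes unselected for $t$ rounds with probability at most $C\theta^t$.*

*Proof.* See Section 5.1.

Let $h(\mu)$ be the mean of the majority vote when the workers' vectors are independent with law $\pi_\mu$. For $X\sim\pi_0$, let $I_n$ indicate that coordinate $n$ is selected, and let $q_n=\mathbb EI_n$. Let $H_n$ have the law of $|X_n|$ given $I_n=1$. Let $S_n$ be a sum of $M$ independent votes, each equal to $+1$ and $-1$ with probability $q_n/2$ apiece and to $0$ otherwise. Define
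$$\nu_n=\mathbb P[S_n\ne0],\qquad w_n=\frac{(\mathbb EH_n)^2}{\mathbb EH_n^2},\qquad W_n=\frac{(\mathbb E|S_n|)^2}{\nu_n\,\mathbb ES_n^2}.$$
Both ratios are at most one. They measure how nearly constant the magnitudes discarded by the worker and by the server are.

**Lemma 2.** *As $\mu\to0$, $h_n(\mu)=\kappa_n\mu_n+o(\|\mu\|)$, where*
$$\kappa_n=r_n\frac{\mathbb E|S_n|}{\sigma_n\sqrt{q_n}},\qquad (r_n-1)^2\le2J(1-w_n).$$
*For Gaussian noise, $r_n=\sqrt{w_n}$, and $\langle\mu,h(\mu)\rangle>0$ for every $\mu\neq0$.*

*Proof.* See Section 5.2.

We call $\kappa_n$ the *gain*. With equal variances $\pi_0$ is exchangeable, so $q_n=\gamma$ and we drop the index $n$. We then define the *efficiency*
$$\mathcal E=\frac{\kappa^2\sigma^2}{M\nu}=r^2W. \tag{1}$$

The next lemma returns to the moving iterate. Let $\ell=\lceil\log^2\delta\rceil$, and let $\mathbb E_t$ condition on all rounds before $t$.

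**Lemma 3.** *Fix $G<\infty$. For small $\delta$, if $\mu=\bar g^t$ satisfies $\|\mu\|_\infty\le G$ and $t+\ell\le u\le t+2\ell$, then*

- *(a)* $\|\mathbb E_tv^u-h(\mu)\|\le C\ell^2\delta$;
- *(b)* $\|\mathbb E_t[v^u(v^u)^\top]-\mathrm{diag}(\nu_n)\|\le C\ell^2(\|\mu\|+\delta)$;
- *(c)* $\|\mathbb E_t[F(x^u)v^u]\|\le C\ell^2(\|\mu\|+\delta)$ *for every function $|F|\le1$ determined before round $t$.*

*Proof.* See Section 5.3.

**Lemma 4.** *With equal variances, for all $1\le K\le N$,*
$$1-w\le 9m_5^{2/3}\gamma+5(NK)^{-1/3}.$$

*Proof.* See Section 5.4.

We can now state the main results.

**Theorem 1 (Exact local behavior).** *Let Assumptions 2 and 3 hold. Let $x^\star$ be a stationary point at which $f$ has Hessian $A$, and let $x^0=x^\star+\sqrt\delta\,y$. For every $\tau>0$, as $\delta\to0$, the vector $(x^{\lfloor\tau/\delta\rfloor}-x^\star)/\sqrt\delta$ converges in law to $Y_\tau$, where*
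$$dY_s=-\mathrm{diag}(\kappa_n)AY_s\,ds+\mathrm{diag}(\sqrt{\nu_n})\,d\mathbf B_s,\qquad Y_0=y,$$
*and $\mathbf B$ is a standard Brownian motion.*

*Proof.* See Section 5.5.

With equal variances and $\kappa>0$, this is also the limit of SGD with learning rate $\kappa\delta$ and gradient variance $\sigma^2/(\mathcal EM)$. In this sense the voters are worth exactly $\mathcal EM$ full-precision workers.

**Theorem 2 (Non-convex rate at batch size one).** *Let Assumptions 1–3 hold with Gaussian noise. Put $\Lambda=\sum_nL_n\nu_n$ and $\|z\|_\kappa^2=\sum_n\kappa_nz_n^2$. With $\delta=\sqrt{2\Delta/(\Lambda T)}$, as $T\to\infty$,*
$$\mathbb E\Big[\frac1T\sum_{t<T}\|\bar g^t\|_\kappa\Big]\le(1+o(1))\Big(\frac{2\Delta\Lambda}{T}\Big)^{1/4}.$$
*In particular, with equal variances,*
$$\mathbb E\Big[\frac1T\sum_{t<T}\|\bar g^t\|_2\Big]\le(1+o(1))\Big(\frac{2\Delta\|L\|_1\sigma^2}{\mathcal EMT}\Big)^{1/4}. \tag{2}$$

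*Proof.* See Section 5.6.

The usual analysis of full-precision SGD [22] gives (2) with $\mathcal E=1$.

**Theorem 3 (Efficiency).** *Let Assumption 3 hold with equal variances. For a constant $C_p$ depending only on $p$,*
$$|\mathcal E-1|\le(M-1)\gamma+C_p\sqrt{\gamma+(NK)^{-1/3}} .$$
*Hence if $M\gamma\to0$, then $\mathcal E\to1$, and $\kappa$ is eventually positive. For Gaussian noise $\mathcal E=wW$,*
$$1-(M+30)\gamma-5(NK)^{-1/3}\le\mathcal E\le1, \tag{3}$$
*and $\mathcal E\to1$ if and only if $M\gamma\to0$.*

*Proof.* See Section 5.7.

### 3.3 Special Cases

Here the noise is Gaussian with equal variances.

#### 3.3.1 No sparsification ($\gamma=1$)

This is signSGD-MV. The magnitude $H$ is half-normal, so $w=2/\pi$. By the central limit theorem, $\mathcal E\to4/\pi^2$ as $M\to\infty$.

#### 3.3.2 One sign per round ($K=1$)

Each worker sends $1+\lceil\log_2N\rceil$ bits, and the server broadcasts at most $M$ such messages. By (3), $\mathcal E\to1$ when $N/M\to\infty$. For large $M$, this is $\pi^2/4\approx2.47$ times the efficiency obtained by sending all $N$ signs.

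#### 3.3.3 Large $M$ at a fixed learning rate

Efficiency is the relevant criterion when $\delta$ is tuned for each $\gamma$. If the same small $\delta$ is used for all $\gamma$, as in [1], Theorem 1 shows that the local contraction rate is proportional to $\kappa$. A server that took the sign of the exact average gradient would have gain $\kappa_0=\sqrt{2M/\pi}/\sigma$.

**Theorem 4 (Square-root law).** *Let $M\to\infty$ and $N/M\to\infty$. If $\gamma\sqrt M\to c\in(0,\infty)$, then*
$$\frac{\kappa}{\kappa_0}=1-\frac{c+c^{-1}+o(1)}{8\sqrt M}.$$
*Every sparsity $\gamma^\star$ that maximizes $\kappa$ satisfies $\gamma^\star\sqrt M\to1$.*

*Proof.* See Section 5.8.

So about $\sqrt M$ workers should vote on each coordinate. The maximum is flat, since $\kappa/\kappa_0\to1$ whenever $1/M\ll\gamma\ll1$. The scaling $M^{-2/3}$ in [1] answers a different question: it minimizes an approximation to a large-batch upper bound.

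**Table 1.** Leading behavior for large $M$.

| Method | $\kappa/\kappa_0$ | $\mathcal E$ |
|---|---|---|
| signSGD-MV | $\sqrt{2/\pi}$ | $4/\pi^2$ |
| Sign of the exact average | $1$ | $2/\pi$ |
| $\mathsf S^3$GD-MV, $1/M\ll\gamma\ll1$ | $1$ | $2/\pi$ |
| $\mathsf S^3$GD-MV, $\gamma\ll1/M$ | $\sqrt{\pi M\gamma/2}$ | $1$ |

### 3.4 Effect of Unequal Variances

Let $\boldsymbol\sigma=(\sigma_n)$ and $\tilde\gamma=K\|\boldsymbol\sigma\|_\infty^2/\|\boldsymbol\sigma\|_2^2$. For equal variances, $\tilde\gamma=\gamma$.

**Theorem 5.** *In the setting of Theorem 2, for arbitrary $\boldsymbol\sigma$,*
$$\mathbb E\Big[\frac1T\sum_{t<T}\|\bar g^t\|_2\Big]\le(1+o(1))\Big(\Gamma\,\frac{2\Delta\|L\|_\infty\|\boldsymbol\sigma\|_2^2}{MT}\Big)^{1/4},$$
*where $\Gamma=(6+3\tilde\gamma)\big(1+18(M-1)\tilde\gamma^{1/3}\big)$.*

*Proof.* See Section 5.9.

SGD's standard bound has $\Gamma=1$. Here $\Gamma\to6$ as $M^3\tilde\gamma\to0$, so the linear speedup survives with no dimension factor.

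## 4 Numerical Results

Table 2 evaluates our formulas at $N=5\times10^5$, the size of the CNN in [1], for Gaussian noise of equal variances. These are not training experiments. The first row is the exact value $\frac2\pi Mp_0^2/(1-p_0)$ with $p_0=2^{-M}\binom M{M/2}$. The other rows come from (3).

**Table 2.** Efficiency relative to full-precision SGD.

| $K$ | Uplink bits per worker per round | $M=10$ | $M=100$ |
|---|---|---|---|
| $N$ | 500,000 | 0.51 | 0.44 |
| 500 | 10,000 | ≥ 0.95 | ≥ 0.86 |
| 50 | 1,000 | ≥ 0.97 | ≥ 0.96 |
| 1 | 20 | ≥ 0.93 | ≥ 0.93 |

## 5 Proofs of Theorems and Lemmas

Constants $C$ may depend on $N,K,M,L$, the noise law and any stated bound on $\mu$, but not on $\delta$ or $t$. Put $d=\lceil N/K\rceil$.

### 5.1 Proof of Lemma 1

Drop the worker index, and let $|z|_{(i)}$ be the $i$th largest magnitude in $z$. If $i+K>N$, then $|e^{t+1}|_{(i)}=0$. Otherwise,
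$$|e^{t+1}|_{(i)}=|g^t|_{(i+K)}\le|e^t|_{(i+K)}+\|\tilde g^t\|_\infty .$$
Iterating gives, for any inputs and any initial memory,
$$\|e^{t+d}\|_\infty\le\sum_{j=0}^{d-1}\|\tilde g^{t+j}\|_\infty. \tag{4}$$

For bounded $\mu$, the right side is at most one with probability bounded below. On that event the next value of $X$ has a density bounded below on $[-1,1]^N$. Thus $P_\mu^{d+1}(x,\cdot)\ge c\,\mathrm{Unif}[-1,1]^N$ for all $x$ and some $c>0$.

This Doeblin condition gives existence, uniqueness and item 2. It also gives item 3, because each coordinate is the largest on a positive fraction of the cube. Item 1 follows from (4).

Since $\int|p'|\le\sqrt J$, the laws of $\mu+\xi$ and $\mu'+\xi$ are within $C\|\mu-\mu'\|$ in total variation. Continuity follows from this, item 2 and the telescoping identity
$$\pi_\mu-\pi_{\mu'}=\sum_{k\ge0}\pi_\mu(P_\mu-P_{\mu'})P_{\mu'}^k. \tag{5}$$
∎

### 5.2 Proof of Lemma 2

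By uniqueness, $\pi_0$ is invariant under changing the sign of any coordinate. Let $X\sim\pi_0$ and $e=\mathsf R(X)$, and let $\xi$ be fresh noise, so that $e+\xi\sim\pi_0$. For even $\phi$ of at most quartic growth with $\phi(0)=0$, we have $\phi(X_n)-\phi(e_n)=I_n\phi(X_n)$. Hence
$$q_n\mathbb E\phi(H_n)=\mathbb E[\phi(e_n+\xi_n)-\phi(e_n)],\qquad\text{so}\qquad q_n\mathbb EH_n^2=\sigma_n^2. \tag{6}$$

**Slope of one vote.** Let $s(x)=\mathsf{TopKSign}(x)_n$ and $b_n(\mu)=\pi_\mu s$. By Lemma 1, $\hat s=\sum_{k\ge0}P_0^ks$ is bounded. It is odd in $x_n$ and even in the other coordinates. By (5), $b_n(\mu)=\pi_\mu(P_\mu-P_0)\hat s$.

Translation of the noise density is differentiable in $L^1$, and $\pi_\mu\to\pi_0$ in total variation. With $\psi_k=-p'(\omega_k)/(\sigma_kp(\omega_k))$, we get
$$b_n(\mu)=\sum_k\mu_k\mathbb E[\hat s(e+\xi)\psi_k]+o(\|\mu\|).$$
The terms with $k\ne n$ vanish by sign symmetry. Call the remaining coefficient $a_n$.

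Put $c=\sqrt{q_n}/\sigma_n$, $r_n=a_n/c$ and $D(x)=\hat s(x)-cx_n$. Since $\mathbb E\psi_n=0$ and $\mathbb E[\xi_n\psi_n]=1$,
$$a_n-c=\mathbb E\big[(D(e+\xi)-P_0D(X))\,\psi_n\big].$$
The first factor has second moment $\pi_0(D^2)-\pi_0((P_0D)^2)$.

Now $D-P_0D=I_n(\mathrm{sgn}\,x_n-cx_n)$. Also $P_0D=0$ where $I_n=1$, because there $\mathsf R(x)_n=0$ and $D$ is odd in coordinate $n$. The second moment therefore equals
$$q_n\mathbb E(1-cH_n)^2=2q_n(1-\sqrt{w_n}),$$
by (6). Cauchy–Schwarz and $\mathbb E\psi_n^2=J/\sigma_n^2$ give $(r_n-1)^2\le2J(1-w_n)$.

**The majority.** For $M$ independent ternary votes with turnout $q$ and mean $b$, the mean majority is a polynomial $\Psi(q,b)$, odd in $b$. A vote pattern with sum $j$ and its negative have probability ratio $((q+b)/(q-b))^j$, so $\Psi$ has the sign of $b$. The logarithmic derivative of that pattern's probability at $b=0$ is $j/q$, so $\partial_b\Psi(q_n,0)=\mathbb E|S_n|/q_n$. The turnout is continuous in $\mu$, and hence $\kappa_n=a_n\mathbb E|S_n|/q_n$, as claimed.

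**Gaussian noise.** Call a law $\pi$ *balanced* if, given all magnitudes, the signs of its nonzero coordinates are independent with means $\tanh(\mu_n|x_n|/\sigma_n^2)$. Equivalently, the measure $\exp(-\sum_n\mu_nx_n/\sigma_n^2)\,\pi(dx)$ is invariant under coordinate sign changes.

By the first description, $\mathsf R$ preserves balance, since selection depends only on magnitudes. By the second, so does convolution with the balanced law of $\mu+\xi$. The point mass at $0$ is balanced, and therefore so is the total variation limit $\pi_\mu$. Thus
$$b_n(\mu)=\mathbb E_{\pi_\mu}\big[I_n\tanh(\mu_n|X_n|/\sigma_n^2)\big].$$
This has the sign of $\mu_n$, which proves positivity. Letting $\mu\to0$ and using Lemma 1 gives $a_n=q_n\mathbb EH_n/\sigma_n^2$, that is, $r_n=\sqrt{w_n}$. ∎

### 5.3 Proof of Lemma 3

For $t\le j\le u$ we have $\|\bar g^j-\mu\|\le C\ell\delta$. Apply maximal coupling round by round. The stochastic gradients of these rounds then agree with independent copies of $\mu+\xi$, except with probability $C\ell^2\delta$. In a second coupling they agree with independent copies of $\xi$, except with probability $C\ell^2(\|\mu\|+\delta)$.

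Given the past, $x^u$ and $v^u$ are functions of these inputs. With independent inputs the workers evolve independently. Since $\theta^\ell\le\delta$ for small $\delta$, Lemma 1 and the first coupling give (a). The second coupling gives (b), as the off-diagonal stationary moments vanish by sign symmetry.

For (c), use the inputs $\xi$. Except with probability $C\theta^\ell$, every worker selects every coordinate during rounds $t,\dots,u-1$. On this event, for each pair $(m,n)$, negate the inputs that follow its last selection in those rounds, through round $u$.

Each such stretch starts from zero memory, so all magnitudes and selections are unchanged. On each set with prescribed last selection times, the map is a fixed sign change that preserves the set. It is therefore a measure-preserving involution. It fixes $v^t,\dots,v^{u-1}$, and hence $x^u$, and it negates $v^u$. The event thus contributes zero to the mean of $F(x^u)v^u$. ∎

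### 5.4 Proof of Lemma 4

Scale so that $\sigma=1$.

**Step 1: a comparison walk.** Let $Z_t$ be a random walk from $0$ with steps $\omega$, and let $\tau=\min\{t\ge1:|Z_t|>\rho\}$. The mean $\mathbb E\tau$ increases continuously from $1$ to $\infty$ in $\rho\ge0$. Choose $\rho$ with $\mathbb E\tau=1/\gamma$.

Let $H^*=|Z_\tau|$, and let $e^*$ have law $\gamma\sum_{t\ge0}\mathbb P[Z_t\in\cdot,\ \tau>t]$. With fresh $\omega$, the variable $X^*=e^*+\omega$ has the following properties:

- $|X^*|>\rho$ with probability $\gamma$;
- given that event, $|X^*|$ has the law of $H^*$;
- $X^*\mathbf 1\{|X^*|\le\rho\}$ has the law of $e^*$.

So (6) also holds for $(e^*,H^*)$, with $q_n=\gamma$. Starred variables are taken independent of unstarred ones.

**Step 2: an energy inequality.** Let $e$ be the stationary memory, $X=e+\xi$ and $e'=\mathsf R(X)$. For $z\ge0$, let $U(z)$, $\tilde U(z)$ and $U'(z)$ be the fractions of entries of $e$, $X$ and $e'$ whose magnitude exceeds $z$. Erasing the top $K$ entries means exactly that
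$$U'=(\tilde U-\gamma)_+,\qquad V:=\tilde U-U'=\min(\tilde U,\gamma).$$
The tail functions $U^*$ of $|e^*|$ and $\tilde U^*$ of $|X^*|$ likewise satisfy $U^*=(\tilde U^*-\gamma)_+$. Put $V^*=\tilde U^*-U^*$. Then $\mathbb EV(z)=\gamma\mathbb P[H>z]$ and $V^*(z)=\gamma\mathbb P[H^*>z]$.

Norms in this step are in $L^2(0,\infty)$. The squared distance between the tail functions of two magnitudes is twice the squared $L^2(\mathbb R)$ distance between the distribution functions of the symmetrized laws. Adding symmetric noise convolves these distribution functions with $p$, which is an $L^2$ contraction. Hence
$$\|\mathbb E[\tilde U\mid e]-\tilde U^*\|\le\|U-U^*\|.$$
Given $e$, the entries of $X$ are independent. With $\omega'$ an independent copy of $\omega$,
$$\int_0^\infty\mathrm{Var}(\tilde U(z)\mid e)\,dz=\frac1{2N^2}\sum_n\mathbb E\Big[\big||e_n+\omega|-|e_n+\omega'|\big|\;\Big|\;e\Big]\le\frac1N .$$
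Thus $\mathbb E\|\tilde U-\tilde U^*\|^2\le\mathbb E\|U-U^*\|^2+1/N$.

Write $\tilde U-\tilde U^*=(U'-U^*)+(V-V^*)$. Since $U'$ and $U$ have the same law,
$$\mathbb E\|V-V^*\|^2+2\,\mathbb E\langle U'-U^*,V-V^*\rangle\le1/N .$$
Because $U'V=\gamma U'$ and $U^*V^*=\gamma U^*$,
$$(U'-U^*)(V-V^*)=U'(\gamma-V^*)+U^*(\gamma-V).$$
Integrate this identity, and apply Jensen's inequality to the squared norm. Writing $F_H,F_{H^*}$ for the distribution functions, we obtain
$$\gamma^2\|F_H-F_{H^*}\|^2+2\gamma\,\mathbb E(|e_1|-H^*)_++2\gamma\,\mathbb E(|e^*|-H)_+\le\frac1N. \tag{7}$$

**Step 3: from the memory to the discarded magnitude.** Let $\zeta$ be an independent variable with the even density $z\mapsto2\mathbb E(\omega-|z|)_+$. Taylor's formula gives
$$\mathbb E\phi(x+\omega)-\phi(x)=\tfrac12\mathbb E\phi''(x+\zeta).$$
In particular $\beta:=\mathbb E|\zeta|^3=m_5/10$. Define
$$m(y)=\mathbb E(H-y)_+^3,\qquad k(y)=\frac3\gamma\mathbb E(|e_1|-y)_+ .$$
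For $y\ge0$, (6) with $\phi(x)=(|x|-y)_+^3$ gives $m(y)=\frac3\gamma\mathbb E(|e_1+\zeta|-y)_+$. By Jensen's inequality and the triangle inequality,
$$k(y)\le m(y)\le\mathbb Ek(y-|\zeta|).$$
The first inequality also holds for $y<0$, where $k(y)=k(0)+3|y|/\gamma\le\mathbb EH^3+3|y|\mathbb EH^2\le m(y)$.

Let $s=2\beta^{1/3}$, so that $\mathbb P[|\zeta|>s]\le1/8$. Fix $y\ge0$ and put $x=m(y+s)^{1/3}$. The function $k$ is nonincreasing, and $m^{1/3}$ is 1-Lipschitz by Minkowski's inequality. Therefore
$$x^3\le k(y)+\mathbb E\big[(x+|\zeta|)^3;\,|\zeta|>s\big]\le k(y)+\tfrac12x^3+4\beta,$$
that is,
$$\mathbb E(H-y-s)_+^3\le\frac6\gamma\mathbb E(|e_1|-y)_++8\beta. \tag{8}$$
This step used only (6), so (8) also holds for $(e^*,H^*)$.

**Step 4: conclusion.** Average (8) over $y=H^*$, and its starred version over $y=H$. Adding the two and using (7),
$$\mathbb E(|H-H^*|-s)_+^3\le\frac3{N\gamma^2}+16\beta .$$
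Hence
$$\big(\mathbb E|H-H^*|^3\big)^{1/3}\le(2+16^{1/3})\beta^{1/3}+\Big(\frac3{N\gamma^2}\Big)^{1/3}. \tag{9}$$
By independence and $(a+b)^2\le2a^2+2b^2$,
$$\mathrm{Var}\,H\le\mathbb E(H-H^*)^2\le9m_5^{2/3}+5(N\gamma^2)^{-2/3}.$$
Finally, $1-w=\gamma\,\mathrm{Var}\,H$ by (6). ∎

### 5.5 Proof of Theorem 1

Let $y^t=(x^t-x^\star)/\sqrt\delta$. For a Schwartz function $\Phi$, set $V(s,z)=\mathbb E[\Phi(Y_\tau)\mid Y_s=z]$. This is a Gaussian convolution of $\Phi$ composed with an invertible linear map. So $V$ and its derivatives decay rapidly in $z$, uniformly in $s\in[0,\tau]$, and
$$\partial_sV-\langle\nabla V,\mathrm{diag}(\kappa_n)Az\rangle+\tfrac12\sum_n\nu_n\partial_n^2V=0. \tag{10}$$

For $u=t+\ell<\lfloor\tau/\delta\rfloor$, the increment $V((u+1)\delta,y^{u+1})-V(u\delta,y^u)$ equals
$$\delta\,\partial_sV-\sqrt\delta\,\langle\nabla V,v^u\rangle+\tfrac\delta2\langle v^u,\nabla^2V\,v^u\rangle+O(\delta^{3/2}),$$
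with derivatives taken at $(u\delta,y^u)$. Note that $\|y^u-y^t\|\le C\ell\sqrt\delta$. If $\|y^t\|>\delta^{-1/8}$, the increment is $o(\delta)$ by rapid decay.

Otherwise $\mu=\bar g^t=\sqrt\delta\,(Ay^t+o(\|y^t\|))$ and $\|\mu\|\le C\delta^{3/8}$. Move the evaluation point from $y^u$ to $y^t$. This changes the first and third terms by $O(\ell\delta^{3/2})$. By Lemma 3(c), it changes the conditional mean of the second by $O(\ell^3\delta^{11/8})$.

Now apply Lemma 3(a), Lemma 3(b) and Lemma 2, noting that $\|z\|\,\|\nabla V\|$ is bounded. The conditional mean of the increment is $\delta$ times the left side of (10), plus a uniform $o(\delta)$.

The first $\ell$ increments total $O(\ell\sqrt\delta)$. Summing all increments gives $\mathbb E\Phi(y^{\lfloor\tau/\delta\rfloor})\to V(0,y)$, which proves convergence in law. ∎

### 5.6 Proof of Theorem 2

Let $j_0=M+NM+2$ and $B=d+(6d+1)j_0$. Take $\delta$ so small that $B\le\ell$ and $\ell\delta\le1$. For the analysis, let the algorithm run past round $T$.

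Fix $t$, put $\mu=\bar g^t$, and consider the block of rounds $\mathcal B=\{t+\ell,\dots,t+\ell+B-1\}$. By Assumption 2,
$$D_t:=\mathbb E_t[f(x^{t+\ell})-f(x^{t+\ell+B})]\ge\sum_{u\in\mathcal B}\mathbb E_t\Big[\delta\langle\bar g^u,v^u\rangle-\frac{\delta^2}2\sum_nL_n|v_n^u|\Big]. \tag{11}$$

**Large gradients.** Let $R=\|\mu\|_\infty>0$ and $Z=\max_{u\in\mathcal B,\,m}\|\tilde g_m^u-\mu\|_\infty$. Then $\mathbb E_tZ\le C$, independently of $\mu$.

If $|\mu_n|>Z$, every vote on $n$ in the block has the sign of $\mu_n$, except possibly each worker's first. So for every $n$,
$$\sum_{u\in\mathcal B}\mu_nv^u_n\ge-MR-BZ.$$

Suppose that $Z\le R/2$ and $|\mu_n|=R$. After the first $d$ rounds of the block, (4) bounds worker 1's memory by $3dR/2$. Each round in which $n$ is not selected moves its $n$th entry by at least $R/2$, always in the same direction. Worker 1 therefore votes on $n$ at least once in every $6d+1$ rounds. It follows that $v_n^u=\mathrm{sgn}\,\mu_n$ in at least $j_0-M$ rounds.

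Using $R\,\mathbf 1\{Z>R/2\}\le2Z$, we obtain in all cases
$$\sum_{u\in\mathcal B}\langle\mu,v^u\rangle\ge(j_0-M)R\,\mathbf 1\{Z\le R/2\}-NMR-NBZ\ge2R-(2j_0+NB)Z.$$
Since $\|\bar g^u-\mu\|\le C\ell\delta\le C$, (11) gives $D_t\ge\delta(2R-C)$. So there is a constant $G$ such that $D_t\ge\delta\|\mu\|_\infty$ whenever $\|\mu\|_\infty>G$.

**Bounded gradients.** If $\|\mu\|_\infty\le G$, split $\bar g^u=\mu+(\nabla f(x^u)-\mu)$ in (11). The three parts of Lemma 3 give
$$D_t\ge B\Big[\delta\langle\mu,h(\mu)\rangle-\tfrac12\delta^2\Lambda-C\ell^3\delta^2(\|\mu\|+\delta)\Big].$$

**Combining the cases.** Fix $\varepsilon\in(0,1/2)$. Let $\phi(z)=z^2-(z-z_0)_+^2$ for $z\ge0$. This function is convex and increasing, and it is at most $\min(z^2,2z_0z)$. By Lemma 2 and the continuity of $h$, we can choose $z_0>0$ so small that

- $\langle\mu,h(\mu)\rangle\ge(1-\varepsilon)\phi(\|\mu\|_\kappa)$ for $\|\mu\|_\infty\le G$;
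- $\|\mu\|_\infty\ge B\phi(\|\mu\|_\kappa)$ for all $\mu$.

On the bounded set, $\|\mu\|^2$ is at most a constant times $\phi(\|\mu\|_\kappa)$. Young's inequality then gives $C\ell^3\delta^2\|\mu\|\le\varepsilon\delta\phi(\|\mu\|_\kappa)+O(\ell^6\delta^3)$. In both cases, uniformly in $t$,
$$D_t\ge B\big[(1-2\varepsilon)\delta\,\phi(\|\bar g^t\|_\kappa)-\tfrac12\delta^2\Lambda-o(\delta^2)\big].$$

The sum of the $D_t$ telescopes:
$$\sum_{t<T}\mathbb ED_t=\sum_{j<B}\mathbb E[f(x^{\ell+j})-f(x^{T+\ell+j})]\le B(\Delta+o(1)).$$
By Jensen's inequality,
$$(1-2\varepsilon)\,\phi\Big(\mathbb E\frac1T\sum_{t<T}\|\bar g^t\|_\kappa\Big)\le\frac{\Delta+o(1)}{\delta T}+\frac{\delta\Lambda}2+o(\delta)=(1+o(1))\sqrt{\frac{2\Delta\Lambda}T}.$$
The right side tends to zero, so the argument of $\phi$ is eventually below $z_0$. Letting $\varepsilon\to0$ proves the first claim. Then (2) follows from $\Lambda=\nu\|L\|_1$ and (1). ∎

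### 5.7 Proof of Theorem 3

We have $\mathbb ES^2=M\gamma$. The event that exactly one worker votes gives $\mathbb E|S|\ge\nu\ge M\gamma(1-\gamma)^{M-1}$. Thus
$$1-(M-1)\gamma\le W\le1 .$$
Together with (1) and Lemmas 2 and 4, this proves the general bound. If $M\gamma\to0$, then $\gamma\to0$ and $N\to\infty$, so $r\to1$.

For Gaussian noise, $r^2=w$ and $m_5=8\sqrt{2/\pi}$. Since $9m_5^{2/3}<31$, (3) follows.

For the converse, take $\sigma=1$. The density of $|X_1|$ is at most one, so that of $H$ is at most $1/\gamma$. Hence $\mathrm{Var}\,H\ge\gamma^2/12$, and
$$1-w\ge\gamma^3/12. \tag{12}$$
So $\mathcal E\to1$ forces $\gamma\to0$. Suppose that $M\gamma\to\lambda\in(0,\infty]$ along a subsequence.

If $\lambda=\infty$, the central limit theorem gives $W\to2/\pi$. If $\lambda<\infty$, then $S$ converges, with its first two absolute moments, to a difference of independent $\mathrm{Poisson}(\lambda/2)$ variables. The nonzero magnitude of that difference is not constant, so $\lim W<1$. Both cases contradict $\mathcal E\to1$. ∎

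### 5.8 Proof of Theorem 4

Take $\sigma=1$ and put $\lambda=M\gamma$. Implied constants in this proof are absolute. By Lemma 2,
$$\frac\kappa{\kappa_0}=\frac{\mathbb E|S|}{\sqrt{2\lambda/\pi}}\,\sqrt{1-\gamma\,\mathrm{Var}\,H}. \tag{13}$$

**The server's factor.** For integers $j$, $|j|=\frac1\pi\int_0^\pi\frac{1-\cos j\vartheta}{1-\cos\vartheta}\,d\vartheta$. Substituting $y=1-\cos\vartheta$,
$$\mathbb E|S|=\frac1\pi\int_0^2\frac{1-(1-\gamma y)^M}{y\sqrt{y(2-y)}}\,dy .$$
For $\gamma\le1/2$ we have $0\le e^{-\lambda y}-(1-\gamma y)^M\le(\lambda y)^2e^{-\lambda y}/M$. Replacing the power by the exponential therefore changes the integral by $O(\sqrt\lambda/M)$.

After this replacement, integration by parts gives $\frac\lambda\pi\int_0^2e^{-\lambda y}\sqrt{(2-y)/y}\,dy$. Substituting $y=z^2/(2\lambda)$, we find
$$\frac{\mathbb E|S|}{\sqrt{2\lambda/\pi}}=Q(\lambda)+O(1/M),\qquad Q(\lambda)=\mathbb E\sqrt{\Big(1-\frac{\omega^2}{4\lambda}\Big)_+}. \tag{14}$$
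The function $Q$ is increasing and less than one, and $Q(\lambda)=1-\frac1{8\lambda}+O(\lambda^{-2})$.

**The worker's factor.** We claim that
$$\mathrm{Var}\,H\to\tfrac14\qquad\text{if }\gamma\to0\text{ and }N\gamma^2\to\infty. \tag{15}$$

We use two classical facts about the standard Gaussian walk [21, Chapters XI and XVIII]:

- Its first ascending ladder height has a finite mean $m_+$ and a characteristic function $\chi$ satisfying $|1-\chi(\vartheta)|^2=1-e^{-\vartheta^2/2}$.
- Its overshoot over a level tending to infinity converges in law to a variable $\Omega$ with characteristic function $(\chi(\vartheta)-1)/(i\vartheta m_+)$.

Letting $\vartheta\to0$ shows that $m_+^2=1/2$. Hence
$$|\mathbb Ee^{i\vartheta\Omega}|^2=2(1-e^{-\vartheta^2/2})/\vartheta^2=1-\vartheta^2/4+O(\vartheta^4),$$
and $\mathrm{Var}\,\Omega=1/4$.

Now consider the comparison walk of Section 5.4, for which $\rho\to\infty$. Every exit overshoot is stochastically smaller than $|\omega|$, because it is a mixture of the laws of $\omega-x$ given $\omega>x$, with $x\ge0$.

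Stop the walk when its magnitude first exceeds $\rho-\sqrt\rho$. With probability tending to one, it is then inside $[-\rho,\rho]$, at a distance between $\sqrt\rho/2$ and $\sqrt\rho$ from the nearer endpoint. By optional stopping, it exits at the far endpoint with probability $O(\rho^{-1/2})$. So $H^*-\rho$ converges in law to $\Omega$.

By (7), $\|F_H-F_{H^*}\|^2\le1/(N\gamma^2)\to0$, so $H-\rho$ has the same limit. By (9) and the overshoot bound, $\mathbb E|H-\rho|^3$ stays bounded. This proves (15).

**Optimization.** If $\gamma\sqrt M\to c\in(0,\infty)$, then $N\gamma^2\to\infty$, and (13)–(15) give the stated expansion. The value $c=1$ is attained by $K=\lfloor N/\sqrt M\rfloor$.

Any other sequence has a subsequence of this type or of one of the following three types. In each of the three, $\sqrt M(1-\kappa/\kappa_0)\to\infty$.

- If $\gamma\sqrt M\to0$, then $\lambda=o(\sqrt M)$, and $1-\kappa/\kappa_0\ge1-Q(\lambda)-O(1/M)$.
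- If $\gamma\sqrt M\to\infty$ and $\gamma\to0$, then (14) and (15) give $1-\kappa/\kappa_0\ge(1+o(1))\gamma/8$.
- If $\gamma$ is bounded below, the first factor in (13) tends to one by the central limit theorem. The second stays away from one by (12).

Since $c+c^{-1}$ has its unique minimum at $c=1$, the theorem follows. ∎

### 5.9 Proof of Theorem 5

Let $X\sim\pi_0$, let $\varrho=|X|_{(K)}$, and put $R^2=\|\boldsymbol\sigma\|_2^2/K$. Then $|e_n|\le\varrho$ and $\sigma_n^2\le\tilde\gamma R^2$. Summing (6) over $n$ gives $\mathbb E\varrho^2\le R^2$. Using (6) with $\phi(z)=z^4$,
$$q_n\mathbb EH_n^4=\sigma_n^2(6\mathbb Ee_n^2+3\sigma_n^2)\le\sigma_n^2(6+3\tilde\gamma)R^2 .$$
Also $\mathbb ES_n^4=Mq_n(1+3(M-1)q_n)$. Apply Hölder's inequality, in the form $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$, to $H_n$ and to $S_n$. Since $\kappa_n=\mathbb E|S_n|\,\mathbb EH_n/\sigma_n^2$, we get
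$$\kappa_n^2\ge\frac{M^2}{(6+3\tilde\gamma)R^2\,(1+3(M-1)q_n)}. \tag{16}$$

It remains to show that $q_n\le6\tilde\gamma^{1/3}$, and we may assume $\tilde\gamma\le1$. Put $a=R\tilde\gamma^{1/3}\ge\|\boldsymbol\sigma\|_\infty$ and $\phi(z)=z^2-(|z|-2a)_+^2$. This function is convex and at most $4a|z|$.

By convexity, $\mathbb E\phi(z+\xi_n)-\phi(z)$ is nonnegative. For $|z|\le a$ it is at least
$$\sigma_n^2-\mathbb E(|\xi_n|-a)_+^2\ge\sigma_n^2-\frac{\mathbb E\xi_n^4}{16a^2}\ge\frac{13}{16}\sigma_n^2 .$$
Sum (6) over $n$ and use Cauchy–Schwarz with $\sum_nq_n=K$:
$$\tfrac{13}{16}\|\boldsymbol\sigma\|_2^2\,\mathbb P[\varrho\le a]\le4a\sum_nq_n\mathbb EH_n\le4a\sqrt K\|\boldsymbol\sigma\|_2 .$$
So $\mathbb P[\varrho\le a]\le5\tilde\gamma^{1/3}$. A selected entry has magnitude at least $\varrho$, and Markov's inequality with (6) gives
$$q_n\le\mathbb P[\varrho\le a]+\sigma_n^2/a^2\le6\tilde\gamma^{1/3}.$$

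By (16), $\min_n\kappa_n^2\ge M^2/(\Gamma R^2)$. Finally $\Lambda\le\|L\|_\infty MK$, and Theorem 2 gives the result. ∎

## 6 Conclusion

We determined how much information $\mathsf S^3$GD-MV loses under independent symmetric noise. With equal variances, the loss vanishes as $MK/N\to0$, although neither workers nor server keep the magnitudes they discard. For Gaussian noise, sparsity can make the vote up to $\pi^2/4$ times as efficient as signSGD-MV for large $M$, and the gain of the vote is largest at $K\sim N/\sqrt M$.

Three questions remain open. The first is whether the factor $6$ in Theorem 5 can be replaced by $1$. The second is how many rounds are needed before the asymptotic rate applies, which matters because a worker votes on a coordinate only once per $N/K$ rounds on average. The third is what happens with correlated noise or heterogeneous data, where the symmetries used here fail.

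## References

[1] C. Park and N. Lee, "Sparse-SignSGD with majority vote for communication-efficient distributed learning," arXiv:2302.07475, 2023.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," *ICML*, 2018.

[3] J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar, "signSGD with majority vote is communication efficient and fault tolerant," *ICLR*, 2019.

[4] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: New algorithms and better theory," *ICML*, 2021.

[5] E. Monzio Compagnoni, R. Islamov, F. N. Proske and A. Lucchi, "Unbiased and sign compression in distributed learning: Comparing noise resilience via SDEs," arXiv:2502.17009, 2025.

[6] K. L. Xiao, N. Marshall, A. Agarwala and E. Paquette, "Exact risk curves of signSGD in high-dimensions," arXiv:2411.12135, 2024.

[7] W. Jiang, Z. Li and L. Zhang, "Revisiting distributed sign-based variance reduction," arXiv:2609.18656, 2026.

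[8] S. U. Stich, J.-B. Cordonnier and M. Jaggi, "Sparsified SGD with memory," *NeurIPS*, 2018.

[9] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[10] D. Basu, D. Data, C. Karakus and S. Diggavi, "Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations," *NeurIPS*, 2019.

[11] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," arXiv:1901.03403, 2019.

[12] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," *Ann. Statist.*, vol. 40, 2012.

[13] G. Fellouris, "Low-rate renewal theory and estimation," arXiv:1302.3543, 2013.

[14] D. R. Cox, "Note on grouping," *J. Amer. Statist. Assoc.*, vol. 52, 1957.

[15] O. Vilk, M. Assaf and B. Meerson, "Fluctuations and first-passage properties of systems of Brownian particles with reset," arXiv:2205.10273, 2022.

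[16] G. Carinci, A. De Masi, C. Giardinà and E. Presutti, "Hydrodynamic limit in a particle system with topological interactions," *Arab. J. Math.*, vol. 3, 2014.

[17] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," *STOC*, 1987.

[18] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[19] T. L. Lai, "Asymptotic moments of random walks with applications to ladder variables and renewal theory," *Ann. Probab.*, vol. 4, 1976.

[20] J. T. Chang and Y. Peres, "Ladder heights, Gaussian random walks and the Riemann zeta function," *Ann. Probab.*, vol. 25, 1997.

[21] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[22] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.
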